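# Stochastic Bin Packing with Arbitrary Distributions and Small Overflow Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study stochastic bin packing for $n$ independent jobs with arbitrary finitely supported distributions, when the overflow probability $p\le 1/2$ is part of the input and bins may be enlarged by a fixed factor $1+\epsilon$. If overflow probability $p^{1-\epsilon}$ is tolerated, we use at most the optimal number of bins and run in polynomial time. For overflow probability $(1+\epsilon)p$ the running time becomes quasi-polynomial in $1/p$, and under the Exponential Time Hypothesis it cannot be made polynomial in $1/p$ for every $\epsilon$. If $p$ must be respected exactly, we give a randomized $O(\log\log n)$-approximation. For $\epsilon<1/6$ this ratio is optimal up to a constant factor unless NP has randomized quasi-polynomial time algorithms, and no constant ratio is possible unless P = NP.*

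## 1 Introduction

Deterministic bin packing becomes easy once the bins are slightly enlarged: the optimal number of bins can then be matched in polynomial time. When the jobs are bursty connections sharing links, however, only the distribution of each size is known, and a bin is allowed to overflow with some small probability. Kleinberg, Rabani, and Tardos [16] formulated the resulting problem.

**Stochastic Bin Packing:** The input consists of independent nonnegative random variables $X_1,\dots,X_n$ and a number $p$. Write $X_S=\sum_{j\in S}X_j$, and call a set $S$ of jobs *$(c,p')$-feasible* if
$$\Pr[X_S>c]\le p'.$$
The goal is to partition the jobs into as few $(1,p)$-feasible sets (bins) as possible. We denote the optimum by $k^*$.

Throughout, $0<p\le1/2$, every single job is $(1,p)$-feasible, and each distribution is given as a finite list of rational values and probabilities. We write $|I|$ for the length of the input and $L=\ln(1/p)$.

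For exponential jobs, Goel and Indyk [11] find $k^*$ bins that are $(1+\epsilon,(1+\epsilon)p)$-feasible in time polynomial in $n$ and $L$. For Bernoulli jobs their scheme requires a constant $p$. The purpose of the model is to make overflow rare, so this restriction excludes the main case. We ask how much of the guarantee for exponential jobs survives for all distributions and all $p$.

### 1.1 Previous work

For Bernoulli jobs, Kleinberg *et al.* [16] use $O(k^*/\epsilon)$ bins if either the capacity is relaxed to $1+\epsilon$ or the probability to $p^{1-\epsilon}$. Goel and Indyk [11] give polynomial time schemes for Poisson and exponential jobs, and a quasi-polynomial one for Bernoulli jobs.

The closest earlier result is that of Li and Yuan [18]. For arbitrary distributions they find $k^*$ bins that are $(1+\epsilon,p+\epsilon)$-feasible and, for constant $p$, $3k^*$ bins that are $(1+\epsilon,p)$-feasible. Their error in the probability is additive, so it overwhelms a small $p$. The knapsack and load balancing questions of [11] are taken further in [5, 6].

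### 1.2 Our Results

Table 1 lists the results. The first three rows come from one algorithm, in which a parameter $\rho$ trades the error in the probability against time.

**Theorem 1.1** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\rho\ge\epsilon/2$ and $M=(2+L/\rho)^C$. A partition into $(1+\epsilon,e^\rho p)$-feasible bins can be found with at most $k^*$ bins in time $2^M|I|^{O(1)}$, and with at most $k^*+M$ bins in time $M|I|^{O(1)}$.*

The choice $\rho=\epsilon L$ makes $M$ a constant and gives overflow probability $p^{1-\epsilon}$. The choice $\rho=\epsilon/2$ gives $(1+\epsilon)p$.

**Theorem 1.2** *For every fixed $\epsilon>0$, a partition into $O(k^*\log\log\min\{k^*,L\})$ bins that are $(1+\epsilon,p)$-feasible can be found in expected polynomial time.*

Here $\log\log x$ is read as $1$ for small $x$. The last theorem shows that the losses in these guarantees are inherent.

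**Theorem 1.3**

*(a) For Bernoulli jobs and $1\le c<6/5$, it is NP-hard to find a partition into at most $k^*$ bins that are $(c,3p/2)$-feasible.*

*(b) Assume the Exponential Time Hypothesis (ETH). For every $a\ge1$ there is an $\epsilon>0$ such that a partition into at most $k^*$ bins that are $(1+\epsilon,2p)$-feasible cannot be found in time $2^{L^a}|I|^{O(1)}$. For some $\epsilon>0$ it cannot be found in polynomial time even when $p\ge1/n$.*

*(c) Fix $1\le c<7/6$ and $0<\gamma<1$. Let all jobs take values in $\{0,\frac16,\dots,1\}$, and allow the algorithm to use $(c,\,p\exp(L^{1-\gamma}))$-feasible bins. No polynomial time algorithm always uses $O(k^*)$ bins unless $\mathrm{P}=\mathrm{NP}$. No randomized one uses $o(\log\log n)\,k^*$ bins unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.*

In the hard instances of (a) and (c), $p$ is exponentially small in a power of $n$.

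| Overflow probability | Bins | Time | Lower bound |
|---|---|---|---|
| $p^{1-\epsilon}$ | $k^*$ | polynomial | impossible with $p\exp(L^{1-\gamma})$ |
| $(1+\epsilon)p$ | $k^*$ | quasi-polynomial in $1/p$ | not polynomial in $1/p$ |
| $(1+\epsilon)p$ | $k^*+\mathrm{polylog}(1/p)$ | polynomial | not $O(k^*)$ bins |
| $p$ | $O(k^*\log\log n)$ | expected polynomial | ratio is tight |

**Table 1. Arbitrary distributions and capacity $1+\epsilon$. The lower bounds hold for small $\epsilon$, under the hypotheses of Theorem 1.3.**

We treat small and large values separately as in [11], measure small values by effective bandwidth as in [16], and replace large values by a compound Poisson variable as in [18]. The main new point, proved in Section 2, is that once a constant number of jobs is set aside in each bin, these replacements cause only a *relative* error in the overflow probability. Sections 3 and 4 derive the algorithms, and Section 5 contains the lower bounds.

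## 2 Effective Sizes for Arbitrary Jobs

In Sections 2–4, $1/\epsilon$ is an integer that is at least $10$. Hidden constants depend only on $\epsilon$, and those in exponents of $|I|$ in Section 3 are absolute. We obtain capacity $1+O(\epsilon)$ with an absolute constant, and rescale $\epsilon$ at the end. Variables that are added together are independent, and $\le_{\rm sd}$ denotes stochastic domination.

Put $\delta=\epsilon^4$ and $N=2/\delta$. A value is *small* if it is less than $\delta$, and *large* otherwise. Any $N$ large values sum to at least $2$. Let $\mathcal V$ be the set of multiples of $\epsilon\delta$ in $[\delta,2]$, and round each large value down to an element of $\mathcal V$. This does not increase $k^*$. For $c<2$, a set that is $(c,p')$-feasible after rounding was $((1+\epsilon)c,p')$-feasible before. From now on the jobs are rounded.

For $h\in\mathcal V$ let $q_j(h)=\Pr[X_j=h]$, and let $q_j=\sum_h q_j(h)$. If $q_j<1$, let $Y_j$ be distributed as $X_j$ conditioned on being small, and define
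$$r_j(h)=\frac{q_j(h)}{1-q_j},\qquad \beta_j(\theta)=\frac1\theta\ln\mathbf E\,e^{\theta Y_j}\quad(\theta>0),\qquad\beta_j(0)=0 .$$
The function $\beta_j$ is nondecreasing, with values in $[0,\delta]$. We write $Y_F$, $r_F$, $\beta_F$ for the sums over $j\in F$.

### 2.1 Large values

Given rates $\lambda\in\mathbb R_{\ge0}^{\mathcal V}$, create for each $h$ an independent Poisson number of *tokens* of size $h$, with mean $\lambda(h)$. Let $W(\lambda)$ be their total size.

**Lemma 2.1** *If $q_j<1$ for all $j\in F$ and $r_F\le\lambda$, then $X_F\le_{\rm sd}Y_F+W(\lambda)$.*

**Proof:** It suffices to show $X_j\le_{\rm sd}\max(Y_j,W(r_j))$. We use $e^{-u/(1-u)}\le1-u$. For $x\ge\delta$ and $u=\Pr[X_j\ge x]\le q_j$, a token of size at least $x$ appears with probability $1-e^{-u/(1-q_j)}\ge u$. For $0<x<\delta$, the maximum is less than $x$ with probability $\Pr[Y_j<x]\,e^{-q_j/(1-q_j)}\le\Pr[X_j<x]$. $\square$

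The main technical lemma is a converse with room to spare. Put $\kappa=\epsilon/(12N)$ and $\eta=\kappa/(32|\mathcal V|)$.

**Lemma 2.2** *There is an integer $K=K(\epsilon)$ such that every $(1,p)$-feasible set $S$ has a partition $H\cup F$ and rates $\lambda$ with the following properties.*

1. *$|H|\le K$ and $\sum_h\lambda(h)\le8N$.*
2. *Every $j\in F$ has $q_j<1$ and $r_j\le\eta\lambda$, and $(1+\kappa)r_F\le\lambda$.*
3. *$\Pr[X_H+Y_F+W(\lambda)>1+\epsilon]\le(1+\epsilon)p$.*

**Proof:** The number of jobs of $S$ that take a large value has mean $\sum_S q_j$ and variance at most its mean. If the mean exceeded $4N$, then by Chebyshev's inequality this number would be at least $N$ with probability more than $1/2$, contradicting feasibility. So $\sum_Sq_j\le4N$.

Let $R$ be a large constant. If $|S|<R$, take $H=S$ and $\lambda=0$. Otherwise let $T_h$ consist of $R$ jobs of $S$ with the largest $q_j(h)$, and let $m_h=\min_{j\in T_h}q_j(h)$. Let $H$ consist of all the sets $T_h$ and all jobs of $S$ with $q_j>\kappa$. Then $|H|\le R|\mathcal V|+4N/\kappa$. Define
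$$\lambda_j(h)=\begin{cases}(1+\kappa)r_j(h)&j\in F,\\ \kappa m_h&j\in T_h,\\0&j\in H\setminus T_h,\end{cases}\qquad\lambda=\sum_{j\in S}\lambda_j .$$
Since $\lambda_j(h)\le2q_j(h)$, property 1 holds. Also $\lambda_j(h)\le2m_h$ and $\lambda(h)\ge\kappa Rm_h$, so
$$\lambda_j\le\eta'\lambda,\qquad\text{where }\eta'=2/(\kappa R).\tag{1}$$
This gives property 2 for large $R$.

For property 3, put $B_j=X_j$ for $j\in H$ and $B_j=Y_j$ for $j\in F$. Hand each token of $W(\lambda)$ independently to a job, a token of size $h$ going to $j$ with probability $\lambda_j(h)/\lambda(h)$. Let $\tilde X_j$ be the maximum of $B_j$ and the sizes of the tokens that $j$ receives. By Poisson splitting, the $\tilde X_j$ are independent. For large $h$ and small $x$,
$$\Pr[\tilde X_j=h]\le\Pr[B_j=h]+\lambda_j(h)\le(1+3\kappa)\Pr[X_j=h],$$
$$\Pr[\tilde X_j=x]=\Pr[B_j=x]\,e^{-\sum_h\lambda_j(h)}\le\Pr[X_j=x].$$
Order the jobs, and split the event that the sum exceeds $1$ according to the shortest prefix of values whose sum exceeds $1$. Such a prefix has at most $N$ large values. Comparing probabilities prefix by prefix gives
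$$\Pr[\tilde X_S>1]\le(1+3\kappa)^Np\le e^{\epsilon/4}p.\tag{2}$$

Now condition on the $B_j$ and the numbers of tokens, and suppose $B_S+W(\lambda)>1+\epsilon$. Select $N$ tokens, or all of them if there are fewer. Scale the $B_j$ down to numbers $b_j$ with sum $\min(2,B_S)$. The selected tokens and the $b_j$ together still exceed $1+\epsilon$.

By (1), two selected tokens reach the same job with probability at most $N^2\eta'$. The sum of $b_j$ over the recipients of selected tokens has expectation at most $2N\eta'$. So with probability at least $1-N^2\eta'-2N\eta'/\epsilon$, the recipients are distinct and this sum is at most $\epsilon$. In that case $\tilde X_S>1$. For large $R$, (2) now yields property 3. $\square$

### 2.2 Small values

For small values, the Chernoff bound is essentially exact after a shift by $O(\epsilon)$. The proof is Cramér's change of measure. Fix an integer $\Theta=O(L)$ with $\Theta\ge\epsilon^{-1}\ln(1/(\epsilon p))$.

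**Lemma 2.3** *For every set $F$ of jobs with $q_j<1$ and every $y\in[0,2]$, there is $\theta\in\{0\}\cup[1,\Theta]$ with $\beta_F(\theta)\le y+\epsilon$ and*
$$\exp\big(-\theta(y+3\epsilon-\beta_F(\theta))\big)\le(1+\epsilon)\Pr[Y_F>y]+\epsilon p .$$

**Proof:** Reweight the probability space by $e^{\theta Y_F-\theta\beta_F(\theta)}$, and let $\mu(\theta)$ be the new mean of $Y_F$. The $Y_j$ remain independent, so the new variance is at most $\delta\mu(\theta)$. The function $\mu$ is the derivative of $\theta\beta_F(\theta)$. It is continuous and nondecreasing, and hence $\beta_F\le\mu$. There are three cases.

If $\mu(\Theta)\le y+\epsilon$, take $\theta=\Theta$. The left side is at most $e^{-2\epsilon\Theta}\le\epsilon p$.

If $\mu(1/\epsilon)\ge y+\epsilon$, then $\mu(0)\ge e^{-\delta/\epsilon}\mu(1/\epsilon)\ge y+\epsilon/2$. Chebyshev's inequality gives $\Pr[Y_F\le y]\le\delta\mu(0)/(\mu(0)-y)^2\le9\epsilon^2$. Since $(1+\epsilon)(1-9\epsilon^2)\ge1$, we can take $\theta=0$.

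Otherwise $\mu(\theta)=y+\epsilon$ for some $\theta\in[1/\epsilon,\Theta]$. By Chebyshev's inequality, the event $y<Y_F<y+2\epsilon$ has reweighted probability at least $1/2\ge e^{-\theta\epsilon}$. Therefore $\Pr[Y_F>y]\ge e^{-\theta\epsilon}e^{\theta\beta_F(\theta)-\theta(y+2\epsilon)}$. $\square$

## 3 Stochastic Bin Packing with the Optimal Number of Bins

In this section we prove Theorem 1.1. We describe bins by a short list of templates (Section 3.1), and then decide how often to use each template (Section 3.2). We may assume $\rho\le L$, since otherwise one bin suffices.

### 3.1 Obtaining a small template space

Put $g=\rho/(K+N+3)$ and $p_0=\epsilon p/(K+|\mathcal V|)$. Let $\mathrm{up}(a)$ be the least integer power of $e^g$ that is at least $\max(a,p_0)$.

The *type* of job $j$ is the distribution of the variable $\hat X_j$, with values in $\{0,\epsilon/K,2\epsilon/K,\dots,2\}\cup\{\infty\}$, defined by $\Pr[\hat X_j>x]=\mathrm{up}(\Pr[X_j>x])$ at each finite grid point $x$. Clearly $X_j\le_{\rm sd}\hat X_j$.

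Let $D=\{0,\epsilon,2\epsilon,\dots,2\}$. A *template* consists of:

- a multiset of at most $K$ types;
- for each $h\in\mathcal V$, a rate $\hat\lambda(h)\in\mathrm{up}([0,8N])$;
- for each $y\in D$, a multiple $\theta_y$ of $g$ in $[0,\Theta]$ and a multiple $b_y$ of $\epsilon$ in $[0,3]$.

A template is described by $O(1)$ numbers, each with $O(1+L/\rho)$ possible values. So there are $M_0=(2+L/\rho)^{O(1)}$ templates.

Job $j$ is *admissible* for a template if $q_j<1$ and $r_j\le\eta\hat\lambda$. A set *fits* the template if it can be partitioned into $H$ and $F$ so that the types of $H$ form a submultiset of the template's multiset, the jobs of $F$ are admissible, and
$$r_F(h)\le\frac{\hat\lambda(h)}{1+\kappa}\quad(h\in\mathcal V),\qquad\beta_F(\theta_y)\le b_y\quad(y\in D).\tag{3}$$
It *nearly fits* if this holds with the right sides replaced by $\hat\lambda(h)$ and $b_y+\epsilon$. The difference between the two right sides is the *slack* of the constraint.

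Put $\pi_y=\exp(-\theta_y(y+4\epsilon-b_y))$. Define a variable $Z$, possibly infinite, by
$$\Pr[Z>x]=\min\big(\{1\}\cup\{\pi_y:y\in D,\ y+5\epsilon\le x\}\big).$$
The *load* $V$ of the template is the sum of $Z$, $W(\hat\lambda)$, and one variable for each member of its multiset of types.

**Lemma 3.1** *If $S$ nearly fits a template with load $V$, then $X_S\le_{\rm sd}V$.*

**Proof:** Markov's inequality for $e^{\theta_yY_F}$ gives $\Pr[Y_F>y+5\epsilon]\le\pi_y$, so $Y_F\le_{\rm sd}Z$. Apply Lemma 2.1 to $F$, and $X_j\le_{\rm sd}\hat X_j$ to $H$. $\square$

**Lemma 3.2** *Every $(1,p)$-feasible set fits a template with $\Pr[V>1+8\epsilon]\le e^{\rho+4\epsilon}p$.*

**Proof:** Take $H,F,\lambda$ from Lemma 2.2. Use the types of $H$ and the rates $\hat\lambda(h)=\mathrm{up}(\lambda(h))$. For $y\in D$, take $\theta$ from Lemma 2.3, round it down to get $\theta_y$, and round $\beta_F(\theta)$ up to get $b_y$. The set fits this template.

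We claim that for all real $x<2$,
$$\begin{aligned}\Pr[\hat X_j>x+\epsilon/K]&\le e^g\big(\Pr[X_j>x]+p_0\big),\\ \Pr[W(\hat\lambda)>x]&\le e^{gN}\big(\Pr[W(\lambda)>x]+|\mathcal V|p_0\big),\\ \Pr[Z>x+6\epsilon]&\le e^{3g}(1+\epsilon)\big(\Pr[Y_F>x]+\epsilon p\big).\end{aligned}$$
All three are trivial for $x<0$. The first follows by rounding $x$ up to the grid.

For the second, keep each token of $W(\hat\lambda)$ with probability $e^{-g}$. The kept tokens have rates at most $\lambda(h)+p_0$. If $W(\hat\lambda)>x$, then some set of at most $N$ tokens already exceeds $x$, and all of them are kept with probability at least $e^{-gN}$.

For the third, round $x$ up to $y\in D$, so that the left side is at most $\pi_y$. The number $u=y+3\epsilon-\beta_F(\theta)$ lies in $[0,3]$, and $\pi_y\le e^{-\theta_yu}\le e^{3g}e^{-\theta u}$. Now use Lemma 2.3.

Each inequality remains true when the same independent nonnegative variable is added on both sides, as one sees by conditioning on that variable. Starting from property 3 of Lemma 2.2 and replacing one summand at a time, we get
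$$\Pr[V>1+8\epsilon]\le e^{g(K+N+3)}(1+\epsilon)\big((1+\epsilon)p+\epsilon p+(K+|\mathcal V|)p_0\big)\le e^{\rho+4\epsilon}p.\qquad\square$$

The probability $\Pr[V\le1+8\epsilon]$ is a sum of $O(1)$ explicit terms, and can be computed to within $\epsilon p/4$ in polynomial time. We can thus retain all templates that satisfy the bound of Lemma 3.2, and only templates with $\Pr[V>1+8\epsilon]\le e^{\rho+5\epsilon}p$.

### 3.2 Assigning jobs to templates

We use a mixed integer program with few integer variables, as Jansen [13] does for deterministic scheduling. For each retained template $t$, an integer $m_t\ge0$ counts its bins. For each job $j$ admissible for $t$, there is a real variable $x_{jt}\in[0,m_t]$. A real variable $x_{j0}\ge0$ indicates that $j$ is placed by its type. We minimize $\sum_tm_t$ subject to the following constraints.

1. For each job, $x_{j0}+\sum_tx_{jt}=1$.
2. For each type, the sum of $x_{j0}$ over the jobs of that type is at most $\sum_tm_t\cdot(\text{multiplicity of the type in }t)$.
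3. For each $t$ and each of its constraints (3), written as $\sum_{j\in F}a_j\le b$, we have $\sum_ja_jx_{jt}\le m_tb$.

By Lemma 3.2, the optimum is at most $k^*$. We round in the manner of Beck and Fiala [2].

**Lemma 3.3** *A solution can be converted in polynomial time into a partition into at most $\sum_tm_t$ bins, each of which nearly fits a retained template.*

**Proof:** Open $m_t$ bins of template $t$, and split $x_{jt}$ equally among them. Each bin now satisfies (3) fractionally. Divide each of these bin constraints by its slack. The coefficients of any one variable in the bin constraints then sum to at most $2\eta|\mathcal V|/\kappa+|D|\delta/\epsilon\le1/8$.

Repeat the following steps. Fix all variables that equal $0$ or $1$. Discard every bin constraint in which the coefficients of the unfixed variables sum to at most $1/2$. Move to a vertex of the remaining system.

We claim that each round makes a new variable integral. Suppose not. Let $f_0$ be the number of unfixed variables $x_{j0}$, and $f_1$ the number of other unfixed variables. A job equation or a tight type constraint that contains an unfixed variable contains at least two, since its right side is an integer. In particular, $f_1>0$. At most $f_1/4$ bin constraints remain. So the number of tight constraints on the unfixed variables is at most
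$$(f_0+f_1)/2+f_0/2+f_1/4<f_0+f_1,$$
which is impossible at a vertex.

At the end, each bin constraint is exceeded by at most half its slack. The type constraints hold, so the jobs with $x_{j0}=1$ can be distributed among the bins according to type. $\square$

The unused half of the slack allows us to round irrational coefficients down, and right sides up, to rationals of polynomial length.

**The running time.** The program has at most $M_0$ integer variables, so it can be solved in time $2^{\mathrm{poly}(M_0)}|I|^{O(1)}$ [15, 17]. Alternatively, we can solve its linear relaxation and round each $m_t$ up, at a cost of at most $M_0$ extra bins. By Lemmas 3.1 and 3.3, the bins are $((1+\epsilon)(1+8\epsilon),\,e^{\rho+5\epsilon}p)$-feasible for the original jobs. Running the algorithm with $\rho/2$ in place of $\rho$, and with accuracy at most $\epsilon/20$, proves Theorem 1.1.

## 4 Stochastic Bin Packing with the Exact Overflow Probability

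In this section we prove Theorem 1.2. Since constant factors in the number of bins no longer matter, the jobs of $H$ can have bins of their own. The rest of a bin is then described by a point of a polytope of constant dimension, and choosing few such points is a geometric piercing problem.

### 4.1 Obtaining a convex space of profiles

Let $\mathcal A$ be the set of vectors $a\in\mathbb Z_{\ge0}^{\mathcal V}$ with $\sum_ha_h\le N$. For $a\in\mathcal A$ put $\langle a\rangle=\sum_ha_hh$ and $\lambda^a=\prod_h\lambda(h)^{a_h}$, and let
$$u(a)=\begin{cases}1+4\epsilon-\langle a\rangle&\text{if }\langle a\rangle\le1+\epsilon,\\0&\text{otherwise.}\end{cases}$$
Let $d=1+|\mathcal V|$. Fix an integer $L_1=L+O(1)$ with $L_1\ge\ln(|\mathcal A|/p)$, and a sufficiently large integer $B=O(L)$. A *profile* is a point of the polytope
$$\mathcal P=\Big\{(\theta,z)\in[0,B]^d:\ \theta u(a)+\sum_ha_hz_h\ge L_1\text{ for all }a\in\mathcal A\Big\}.$$
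The *size* of a job with $q_j<1$ under the profile $v=(\theta,z)$ is
$$s_j(v)=\beta_j(\theta)/\epsilon+\sum_hr_j(h)e^{z_h}.$$

**Lemma 4.1** *If $v\in\mathcal P$ and $\sum_{j\in F}s_j(v)\le1$, then $F$ is $(1+5\epsilon,p)$-feasible.*

**Proof:** Apply Lemma 2.1 with $\lambda(h)=e^{-z_h}$. Suppose $Y_F+W(\lambda)>1+5\epsilon$. Select $N$ tokens, or all of them if there are fewer, and let $a$ count the selected tokens of each size. Then either $u(a)=0$ or $Y_F>u(a)+\epsilon$.

For fixed $a$, the probability that there are at least $a_h$ tokens of each size $h$ is at most $\lambda^a$. Since $\beta_F(\theta)\le\epsilon$, we also have $\Pr[Y_F>u(a)+\epsilon]\le e^{-\theta u(a)}$. So each $a$ contributes at most $e^{-L_1}\le p/|\mathcal A|$. $\square$

**Lemma 4.2** *Every $(1,p)$-feasible set has a partition $H\cup F$ with $|H|\le K$ and an integer profile $v$ with $\sum_{j\in F}s_j(v)=O(1)$.*

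**Proof:** Take $H,F,\lambda$ from Lemma 2.2, so that $\Pr[Y_F+W(\lambda)>1+\epsilon]\le(1+\epsilon)p$. The token counts equal $a$ with probability at least $e^{-8N}\lambda^a/N!$. Hence
$$\lambda^a\Pr[Y_F>1+\epsilon-\langle a\rangle]=O(p)\qquad(a\in\mathcal A).$$
Apply Lemma 2.3 to every nonnegative $y=1+\epsilon-\langle a\rangle$, and let $\theta$ be the largest value obtained. Then $\beta_F(\theta)\le2$. Since $\lambda^a=O(1)$ and $u(a)=y+3\epsilon$, we get
$$\lambda^ae^{-\theta u(a)}=O(p).\tag{4}$$
The bound (4) also holds when $\langle a\rangle>1+\epsilon$, because then $\lambda^a=O(p)$. For $a=0$, the right side in Lemma 2.3 is less than $1$. So $\theta\ne0$, and therefore $\theta\ge1$.

For a large integer constant $C_0$, put
$$\theta'=\lceil\theta\rceil+C_0,\qquad z_h=\min\{B,\lceil-\ln\lambda(h)\rceil+C_0\}.$$
These numbers lie in $[0,B]$ if $B\ge\max(L_1,\Theta+C_0)$. The constraint of $\mathcal P$ for $a$ holds trivially if $a_h\ge1$ and $z_h=B$ for some $h$. Otherwise it follows from (4), since adding $C_0$ to all coordinates raises its left side by at least $C_0$. So $(\theta',z)\in\mathcal P$.

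It remains to bound the sizes. We have $r_F(h)e^{z_h}\le e^{C_0+1}$. With $c=\theta'-\theta$ and $0\le x\le1$, the inequality $x\le e^{\theta x}-1$ gives
$$e^{\theta'x}-1=e^{cx}(e^{\theta x}-1)+(e^{cx}-1)\le(1+c)e^c(e^{\theta x}-1).$$
Since $\ln(1+bt)\le b\ln(1+t)$ for $b\ge1$ and $t\ge0$, it follows that $\beta_F(\theta')\le(1+c)e^c\beta_F(\theta)=O(1)$. $\square$

### 4.2 Choosing few profiles

We use the weak net theorem of Ezra [8], in the algorithmic form of [1, Theorem 2.12]. Given a finite weighted point set in $\mathbb R^d$, with $d$ fixed, and $\alpha\in(0,1)$, one can compute $O(\alpha^{-1}\log\log\alpha^{-1})$ points that meet every axis-parallel box carrying at least an $\alpha$ fraction of the weight. The expected time is polynomial in the number of points and $1/\alpha$.

**Lemma 4.3** *Fix a rational matrix $A$ with $d\ge2$ columns and rank $d$. Given a finite point set with weights of total $w\ge1/2$, one can compute $O(w\log\log w)$ points that meet every polytope $Q=\{v:Av\le b\}$ of weight at least $1/2$. The expected time is polynomial in the input length and $w$.*

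**Proof:** The hyperplanes orthogonal to the rows of $A$ cut $\mathbb R^d$ into pointed cones. Let $\Gamma$ contain one generator for each of their extreme rays. We show that $Q$ is a union of $O(1)$ parallelotopes with edge directions in $\Gamma$.

For $v\in Q$ and $\gamma\in\Gamma$, let $\ell(v,\gamma)=\max\{\ell:v+\ell\gamma\in Q\}$. For linearly independent $\gamma_1,\dots,\gamma_k\in\Gamma$, the parallelotope
$$v+\sum_{i\le k}\,[0,\ell(v,\gamma_i)/d]\,\gamma_i\tag{5}$$
lies in $Q$ by convexity.

Let $v'\in Q$. By Carathéodory's theorem, $v'-v=\sum_i\ell_i\gamma_i$, where $\ell_i\ge0$ and the $\gamma_i$ are independent generators of one cone. No row of $A$ takes both signs on these generators, so $v+\ell_i\gamma_i\in Q$ for each $i$. Thus the $O(1)$ parallelotopes (5) at $v$ cover $(1-1/d)v+Q/d$.

The polytope $Q$ has $\nu=O(1)$ vertices. Write any point of $Q$ as a convex combination of them. Its coefficients can be decreased to multiples of $1/(d\nu)$ whose sum is exactly $1-1/d$. This places the point in $(1-1/d)v+Q/d$ for one of $O(1)$ points $v\in Q$, which proves the claim.

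One of the parallelotopes has weight $\Omega(1)$. It is an axis-parallel box in one of $O(1)$ coordinate systems that depend only on $A$. Apply the weak net theorem in each of these systems with $\alpha=\Omega(1/w)$. $\square$

**The algorithm.** Solve the following linear program, in which $v$ ranges over the at most $(B+1)^d$ integer profiles. A job with $q_j=1$ has only the variable $x_{j0}$.
$$\min\ \sum_vw_v+\sum_jc_j,\qquad c_j=x_{j0}+\sum_vs_j(v)x_{jv},$$
$$x_{j0}+\sum_vx_{jv}=1,\qquad x_{j0}\ge0,\qquad0\le x_{jv}\le w_v.$$
By Lemma 4.2, its value is $O(k^*)$. Throughout the algorithm, sizes may be replaced by rational upper bounds within a factor of $2$, which affects only constants.

We filter the solution as Lin and Vitter [19] do. Each job with $c_j>1/8$ gets its own bin, which uses $O(k^*)$ bins. For any other job, Markov's inequality shows that the integer profiles with $s_j(v)\le4c_j$ have total $w$-weight at least $1/2$. Let $v_j$ be their coordinatewise maximum, and let $Q_j=\{v\in\mathcal P:v\le v_j\}$. The function $s_j$ is a sum of $d$ nonnegative nondecreasing functions of one coordinate each. Hence $s_j\le4dc_j$ on $Q_j$.

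All the $Q_j$ have the same constraint matrix, which depends only on $\epsilon$. Lemma 4.3 gives $O(k^*\log\log k^*)$ points that meet every $Q_j$. The set of all integer profiles also meets every $Q_j$. Let $U$ be the smaller of these two sets. Considering separately the cases $k^*\ge(B+1)^d$ and $k^*<(B+1)^d$, we get $|U|=O(k^*\log\log\min\{k^*,L\})$.

Assign each remaining job $j$ to a point $v\in U\cap Q_j$. For each $v$, pack its jobs by Next Fit with sizes $s_j(v)$ and capacity $1$, placing jobs of size more than $1$ alone. This uses at most $|U|+8d\sum_jc_j=|U|+O(k^*)$ bins. By Lemma 4.1, all of them are $(1+5\epsilon,p)$-feasible. Undoing the rounding and rescaling $\epsilon$ proves Theorem 1.2.

## 5 Lower Bounds

In this section we prove Theorem 1.3. Apart from the notation of the introduction, symbols are defined afresh. All three reductions store the instance in the exponents of the probabilities, where extra capacity cannot blur it.

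### 5.1 Bernoulli jobs

Numerical 3-Dimensional Matching is strongly NP-hard [10]. Its input is three lists $A,B,C$, each of $m$ integers in $[0,t]$, with total sum $mt$. The question is whether they can be split into triples, with one number from each list, that each sum to $t$.

Put $p=2^{-25t}$. For $a\in A$, create a job that has size $3/5$ with probability $2^{-11t-a}$ and is zero otherwise. For $b\in B$ and $c'\in C$, create jobs that have size $2/5$ with probabilities $2^{-5t-b}$ and $2^{-8t-c'}$ respectively. A triple with sum $t$ overflows with probability exactly $p$, so a matching gives $k^*\le m$.

Conversely, take a partition into at most $m$ bins that are $(c,3p/2)$-feasible. Each of the combinations $AA$, $ABB$, and $BCC$ reaches size $6/5$ with probability at least $2^{-24t}\ge2p$. Hence each bin has exactly one $A$-job, then exactly one $B$-job, and then exactly one $C$-job. A triple with sum less than $t$ reaches size $7/5$ with probability at least $2p$. So all sums are at least $t$, and therefore equal to $t$. This proves part (a).

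### 5.2 Encoding boxes as jobs

The *piercing number* of a family of boxes is the least number of points needed to meet all of them.

**Lemma 5.1** *Let $\prod_{i\le d}[a_{ji},b_{ji}]$, for $j\le n$, be boxes with corners in $\{1,\dots,M\}^d$. Let $T=6(d+1)M$, and let $\sigma\ge6\log_2(2dn)$ be an integer. In time polynomial in $n,d,M,\sigma$, one can construct $n$ jobs with values in $\{0,\frac1{2d},\dots,1\}$ and a number $p\le1/2$ with $L\le\sigma T$ such that the following holds. Whenever $1\le c<1+\frac1{2d}$ and $p\le p'<2^{\sigma/2}p$, a set of jobs is $(c,p')$-feasible if and only if its boxes have a common point.*

**Proof:** For $1\le h\le2d$, job $j$ takes the value $h/(2d)$ with probability $2^{-\sigma\ell_j(h)}$, where
$$\ell_j(d+1-i)=T/2-iM-a_{ji},\qquad\ell_j(d+i)=T/2+iM+b_{ji}\qquad(1\le i\le d).$$
It is zero otherwise. Every $\ell_j(h)$ is at least $T/3$, so this is a distribution. Put $p=(2dn)^32^{-\sigma T}$.

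Suppose the boxes of $S$ have a common point. If $X_S>1$, then three jobs are nonzero or two jobs have sum more than $1$. Three given nonzero values occur together with probability at most $2^{-\sigma T}$, and so do two given values above $1/2$. The remaining pairs have indices $d+1-i$ and $d+i'$ with $i'\ge i$, and for them
$$\ell_j(d+1-i)+\ell_{j'}(d+i')=T+(i'-i)M+b_{j'i'}-a_{ji}\ge T.$$
There are at most $(2dn)^3$ such events, so $\Pr[X_S>1]\le p$.

If the boxes have no common point, then $b_{j'i}<a_{ji}$ for some $i$ and some $j,j'\in S$. These two jobs have sum $1+\frac1{2d}$ with probability at least $2^{-\sigma(T-1)}\ge2^{\sigma/2}p$. $\square$

Thus the optimum equals the piercing number, with or without the relaxation.

**Proof of Theorem 1.3(b):** Under ETH, Vertex Cover in graphs of maximum degree $3$ cannot be solved in time subexponential in the number of vertices [12, 14]. Subdividing every edge twice raises the optimum by the number of edges and removes all triangles. In the line graph $G$ of the resulting graph, covering the vertices by cliques is the same problem. So clique cover cannot be solved in time $2^{o(\nu)}$ for graphs $G$ with $\nu$ vertices and maximum degree $4$.

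We represent $G$ by boxes in a standard way (compare [3]). Color $G$ with $17$ colors so that vertices within distance two get different colors. For each of the $136$ pairs of colors, number the components of the subgraph that the pair induces. These components are single vertices or single edges. Write each number with $t$ digits from $\{1,\dots,M\}$, where $M=\lceil\nu^{1/t}\rceil$, and give the pair $t$ coordinates. In these coordinates, the box of a vertex with one of the two colors is fixed to the number of its component, and every other box is unrestricted.

Two boxes intersect exactly when their vertices are adjacent, and pairwise intersecting boxes have a common point. So the piercing number is the clique cover number.

Apply Lemma 5.1 with $d=136t$ and $\sigma=O(\log\nu)$, and take $\epsilon<1/(2d)$. Then $L=O(\nu^{1/t}\log\nu)$, so $L^a=o(\nu)$ if $t>a$. For the second claim, take $t=2$ and add $\lceil1/p\rceil=2^{o(\nu)}$ jobs that are always zero. $\square$

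### 5.3 Jobs with seven values

For part (c) we need a gap in the piercing number of boxes in $\mathbb R^3$. Elbassioni, Gajjala, and Ray [7] rule out constant ratios when the points must come from a prescribed set. Our points are unrestricted, so we give a full reduction. It is included as a tool, and we claim no priority for its purely geometric consequences.

The digit-by-digit construction follows the lower bounds of Chen *et al.* [4] and Pach and Tardos [22]; see also Tomon [25]. The counting in Lemma 5.3 is in the spirit of Tao's entropy decrement argument [24].

Call a hypergraph *$q$-splittable* if its vertices can be partitioned into $q$ hitting sets. Let $\alpha(\cdot)$ be the least fraction of its vertices that forms a hitting set. The first lemma combines the set cover reduction of [20] with the symmetry argument of [9].

**Lemma 5.2** *Given a formula of size $n_0$ and an integer $s\ge2$, one can construct in time $n_0^{O(\log s)}2^{O(s)}$ an integer $q=s^{O(1)}$ and a hypergraph $\mathcal H$ with nonempty edges, whose edge sizes and degrees are $2^{O(s)}$. If the formula is satisfiable, then $\mathcal H$ is $q$-splittable. Otherwise $\alpha(\mathcal H)\ge s/(2q)$.*

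**Proof:** It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves a constant fraction of the edges monochromatic [9]. Consider the following game. One prover receives a tuple $u$ of $\ell$ random edges, and returns one of the $q=6^\ell$ ways $a$ to color each of them properly. The other prover receives a tuple $v$ consisting of a random endpoint of each edge, and must return the colors $a|_v$. In the negative case the value of the game is $2^{-\Omega(\ell)}$ by parallel repetition [23]. Choose $\ell=O(\log s)$ so that it is less than $1/(2s^2)$.

By [21], we can construct in time $2^{O(s)}$ a family $\mathcal X$ of subsets of $\{1,2,3\}^\ell$ that shatters every set of at most $2s$ elements. The vertices of $\mathcal H$ are the pairs $(u,a)$. For all $u,u'$ incident with the same $v$, and all $X\in\mathcal X$, there is an edge
$$\{(u,a):a|_v\in X\}\ \cup\ \{(u',a'):a'|_v\notin X\}.$$
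The bounds on sizes and degrees follow from 5-regularity.

Given a proper 3-coloring, permute its colors independently in each of the $\ell$ positions. This gives $q$ perfect strategies, which together use each pair $(u,a)$ exactly once. Each strategy is a hitting set.

Conversely, a hitting set of density less than $s/(2q)$ lists at most $s$ answers for at least half of the tuples $u$. Call these tuples short. If short tuples $u,u'$ (possibly equal) are incident with $v$, then the restrictions of their lists to $v$ intersect, since otherwise some $X$ gives a missed edge. Let the first prover answer at random from the list of $u$. Let the second answer at random from the list of a fixed short tuple incident with $v$. They win with probability at least $1/(2s^2)$. $\square$

**Lemma 5.3** *Let $\mathcal H$ be a hypergraph on $V$ with nonempty edges, and let $\Delta\ge2$. Suppose each edge meets fewer than $\Delta$ other edges and each vertex has fewer than $\Delta$ neighbors. For any integer $r\ge1$, a randomized algorithm constructs a set $P$ of $|V|^r$ points in the plane with distinct coordinates, and a family $\mathcal R$ of axis-parallel rectangles, viewed as a hypergraph on $P$, such that:*

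1. *Every rectangle contains a point of $P$, and every point of the plane is in at most $r$ rectangles.*
2. *If $\mathcal H$ is $q$-splittable, then so is $\mathcal R$.*
3. *With probability at least $1/2$, $\alpha(\mathcal R)\ge\alpha(\mathcal H)-2\Delta^2/r$.*

*The time is $(\Delta|V|)^{O(r)}$. For constant $\Delta$ and $r$, the inequality in 3 can be ensured deterministically in polynomial time.*

**Proof:** Greedily partition the edges into matchings $M_1,\dots,M_\Delta$, and color the vertices with $\Delta$ colors so that neighbors get different colors. For $t\le r$, choose independent uniformly random functions $\phi_t:[\Delta]^{t-1}\to[\Delta]$. For $w\in V^r$, write $\phi_t(w)$ for the value of $\phi_t$ on the colors of $w_1,\dots,w_{t-1}$.

A *segment* in direction $t$ is a set $\{w_{<t}\}\times e\times\{w_{>t}\}$, where $e$ is an edge. It is *active* if $e\in M_{\phi_t(w)}$.

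Identify $P$ with $V^r$. The first coordinate of $w$ is its rank in a lexicographic order in which, after each prefix $w_{<t}$, the vertices of each edge of $M_{\phi_t(w)}$ are consecutive. The second coordinate is its rank in the lexicographic order that reads $w$ backwards.

For an active segment, the strings that begin with $w_{<t}$ followed by a vertex of $e$ form an interval of the first order. The strings that end with $w_{>t}$ form an interval of the second. The product of these intervals is a rectangle that meets $P$ exactly in the segment. These rectangles form $\mathcal R$. Those of one direction are disjoint, which gives property 1. If $\chi:V\to\mathbb Z_q$ takes every value on every edge, then $\sum_t\chi(w_t)$ takes every value on every segment, which gives property 2.

For property 3, fix $i\in[\Delta]^r$. Extend each matching $M_{i_t}$ to a partition of $V$ by adding singletons. The products $Q=B_1\times\dots\times B_r$ of parts partition $V^r$ into *cells*. The segments of a cell $Q$ are its lines in those directions $t$ for which $B_t\in M_{i_t}$. Let $\mathrm{loss}(Q)$ be the largest number of segments of $Q$ missed by a set that hits all active segments of $Q$. We claim that
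$$\mathbf E\,\mathrm{loss}(Q)\le\Delta|Q|.\tag{6}$$

Whether a segment is active depends only on its prefix, so these notions also make sense in $Q_t=B_1\times\dots\times B_t$. Put $b=\Delta/(\Delta-1)$ and
$$Z_t=\sum_fb^{\,\text{number of segments of }Q_t\text{ missed by }f},$$
where $f$ ranges over the subsets of $Q_t$ that hit all active segments. Thus $Z_0=2$.

Such an $f$ consists of $|B_t|$ slices, each of which is counted in $Z_{t-1}$. Distinct prefixes in $Q_{t-1}$ have distinct color strings. Hence the segments of $Q_t$ in direction $t$ are active independently, each with probability $1/\Delta$. A choice of slices that misses $k$ of them is allowed with probability $b^{-k}$, and its weight gains a factor $b^k$. Therefore
$$\mathbf E[Z_t\mid\phi_1,\dots,\phi_{t-1}]=Z_{t-1}^{|B_t|}.$$
Jensen's inequality and induction give $\mathbf E\ln Z_r\le|Q|\ln2$. Since $\ln Z_r\ge\mathrm{loss}(Q)\ln b\ge\mathrm{loss}(Q)/\Delta$, this proves (6).

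Let $\Lambda$ be the average over $i$ of $\sum_Q\mathrm{loss}(Q)$. By (6), $\Lambda\le2\Delta|V|^r$ with probability at least $1/2$. For constant $\Delta$ and $r$, the cells have constant size and there are only constantly many choices of the $\phi_t$. We can then find a choice satisfying this bound by exhaustive search.

Finally, let $F$ hit all active segments. On any line of $V^r$, the points of $F$ together with one point from each missed segment form a hitting set of $\mathcal H$. So $F$ misses at least $r(\alpha(\mathcal H)|V|^r-|F|)$ segments. Each segment is a segment of a cell for a $1/\Delta$ fraction of the vectors $i$, so $F$ misses at most $\Delta\Lambda\le2\Delta^2|V|^r$ segments. Property 3 follows. $\square$

The next lemma uses a third dimension to make points outside $P$ nearly useless.

**Lemma 5.4** *Let $P$ and $\mathcal R$ be as in Lemma 5.3, and put $m=2r$ and $M=|P|^{m^2}$. In time polynomial in $M$ and $r$, one can construct boxes with corners in $\{1,\dots,M\}^3$ whose piercing number is at least $\alpha(\mathcal R)M/2$. If $\mathcal R$ is $q$-splittable, the piercing number is at most $M/q$.*

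**Proof:** Cut the positions $1,\dots,m^2$ into $m$ consecutive blocks of length $m$. Let $\prec$ be the order obtained by reversing each block. A set of positions on which $<$ and $\prec$ agree has at most $m$ elements, and so does a set on which they are opposite.

Identify each axis with $P^{m^2}$, ordered lexicographically as follows. The $x$-axis reads positions in increasing order, and compares points of $P$ by their first coordinate $\xi_1$. The $y$-axis reads positions in decreasing order, and compares points by their second coordinate $\xi_2$. The $z$-axis reads positions in the order $\prec$, and uses any order of $P$.

A *fiber* is a position $t$ together with points $w_i\in P$ for all $i\ne t$. For every fiber and every rectangle $I_1\times I_2\in\mathcal R$, create the box
$$x_i=w_i\ (i<t),\quad\xi_1(x_t)\in I_1;\qquad y_i=w_i\ (i>t),\quad\xi_2(y_t)\in I_2;\qquad z_i=w_i\ (i\prec t).$$

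Suppose $\chi:P\to\mathbb Z_q$ takes every value on every rectangle. Then the points $(w,w,w)$ with any prescribed value of $\sum_t\chi(w_t)$ meet every box. For some value there are at most $M/q$ such points.

For the lower bound, let $F$ be a piercing set, which we may take to be integral. Fix $(x,y,z)\in F$, and call $t$ *used* if this point lies in a box of a fiber with position $t$. That fiber is determined by $x$ and $y$.

Suppose $t\prec t'$ are both used. The box at $t'$ forces $z_t=x_t$ if $t<t'$, and $z_t=y_t$ if $t>t'$. So the two orders are opposite on the used positions with $x_t\ne z_t$, and they agree on the used positions with $y_t\ne z_t$. Hence at most $2m$ used positions have $x_t\ne y_t$.

For each used $t$, we give some points of $P$ to the corresponding fiber. The boxes of this fiber that contain $(x,y,z)$ come from rectangles containing $(\xi_1(x_t),\xi_2(y_t))$. If $x_t=y_t$, the point $x_t$ hits all these rectangles. Otherwise there are at most $r$ of them, so $r$ points of $P$ suffice.

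Each point of $F$ thus gives away at most $m^2+2mr=2m^2$ points. Each of the $m^2M/|P|$ fibers receives a hitting set of $\mathcal R$. Therefore $2m^2|F|\ge m^2M\alpha(\mathcal R)$. $\square$

**Proof of Theorem 1.3(c):** Apply Lemmas 5.2–5.4 with $\Delta=2^{O(s)}$ and $r=8\Delta^2q$. If the formula is satisfiable, the piercing number is at most $M/q$. Otherwise, with probability at least $1/2$, we have $\alpha(\mathcal R)\ge s/(4q)$, and the piercing number is at least $(s/8)M/q$.

Now apply Lemma 5.1 with $d=3$ and the least permitted $\sigma\ge(3T)^{1/\gamma}$. Then $L^{1-\gamma}\le\sigma/3$, so $\exp(L^{1-\gamma})<2^{\sigma/2}$. The gap $s/8$ therefore survives both relaxations. The whole reduction takes time $n_0^{2^{O(s)}}$.

For constant $s$, the reduction is deterministic and polynomial, which rules out every constant ratio unless $\mathrm P=\mathrm{NP}$. For $s=\lceil\log\log n_0\rceil$, it is randomized and quasi-polynomial, and $\log\log n=O(s)$. A ratio of $o(\log\log n)$ would then decide satisfiability in randomized quasi-polynomial time. $\square$
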